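\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sigS}{\mathcal{S}}

\begin{document}

\title{An Elementary Proof of Uniform Approximation for
Vapnik-Chervonenkis Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adams and Nobel proved that a family of measurable sets with finite
Vapnik-Chervonenkis dimension $d$ admits, for each probability measure
and each $\epsilon > 0$, a finite partition in which every member of the
family has a boundary of measure at most $\epsilon$. We give a short,
direct proof. A finite extremal argument shows that any $n$ sets of
positive measure can be shrunk until no member of the family splits more
than $d$ of them, and a greedy exhaustion turns this fact into the
partition. Earlier proofs rest on weak compactness and the dual dimension.
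The present one needs nothing beyond the monotone convergence theorem.
\end{abstract}

\section{Introduction}

Let $\C$ be a family of measurable sets in a probability space
$(\X,\sigS,\mu)$. A finite set $D \subseteq \X$ is \emph{shattered} by $\C$
if each of its subsets has the form $C \cap D$ with $C \in \C$. The supremum
of the sizes of shattered sets is the Vapnik-Chervonenkis (VC) dimension
$\dim(\C)$ \cite{VC71}, and $\C$ is a VC class when this supremum is finite.

Say that $C$ \emph{splits} a measurable set $A$ if both $A \cap C$ and
$A \setminus C$ have positive measure. The boundary of $C$ relative to a
finite measurable partition $\pi$ of $\X$ is
\[
\partial(C:\pi) \ = \ \bigcup \, \{ A \in \pi : C \mbox{ splits } A \}.
\]
Following Adams and Nobel \cite{AN12}, we call $\C$ \emph{finitely
approximable} if $\sup_{C \in \C} \mu(\partial(C:\pi))$ can be made
arbitrarily small by the choice of $\pi$. The purpose of this paper is to
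give a simpler proof of their main theorem.

\begin{thm}[Adams and Nobel]
\label{Main}
In any probability space $(\X,\sigS,\mu)$, every family $\C \subseteq \sigS$
is finitely approximable or has infinite VC dimension.
\end{thm}

Equivalently, a VC class is finitely approximable under every probability
measure. The family may be uncountable, the measure may have atoms, and the
space carries no topology.

The theorem grew out of work on ergodic sampling \cite{AN10a}, and was first
obtained for Polish spaces \cite{AN10b}. The general proof in \cite{AN12}
uses covering numbers to pass to a countable family, extracts an infinite
sequence of weak limits in $L_2$, and then finds Boolean independent members
of $\C$ by a reverse induction. (Sets are Boolean independent if all cells of
their Venn diagram are non-empty.) Assouad's comparison of the VC dimension
with its dual \cite{Assouad83} finishes the argument. Kwapie\'n \cite{Kwapien12}
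gave a condensed proof with the same outline.

The simplest earlier proof known to us is that of van Handel
\cite[Proposition 2.4 and Theorem 1.6]{vH13}. He takes a net of boundaries
indexed by all finite partitions, and obtains a weakly convergent subnet from
Alaoglu's theorem. If $\C$ is not finitely approximable, it is ``weakly dense''
over the support of the limit: any finitely many subsets of positive measure
are split by a single member of $\C$. A recursion then yields a Boolean
independent sequence, and a duality lemma converts this into shattered sets.

The proof given here constructs the partition directly. It uses no weak
limits, nets, covering numbers or dual dimension. Its starting point is that,
if $\dim(\C) = d$, then any $n$ sets of positive measure can be shrunk so that
each member of $\C$ splits at most $d$ of them, \emph{however large $n$ is}.
Were these sets disjoint and of equal measure, the split ones would occupy at
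most a fraction $d/n$ of their union, and it would remain only to fill the
space with such unions. Weighting each set by the reciprocal of its measure
has the same effect, and makes both conditions unnecessary.

Both ingredients have precedents. That repeated simultaneous splitting forces
combinatorial complexity is the idea behind weak density in Bourgain, Fremlin
and Talagrand \cite{BFT78} and in \cite{vH13}. Our first step is a quantitative
form of this idea, and the extremal choice that proves it resembles the maximal
alternation arguments of model theory (see \cite{Simon15}). The second step is
the classical method of exhaustion, familiar from proofs of the Hahn
decomposition and Radon-Nikodym theorems \cite{Halmos50}. What appears to be new
is the observation that the bound ``$d$ out of $n$'' allows exhaustion to take
the place of compactness.

\subsection{Overview}

Section \ref{Cors} recalls how Theorem \ref{Main} yields finite bracketing
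numbers and uniform laws of large numbers. The proof of the theorem, which
can be read independently, is in Section \ref{Proof}.

\section{Bracketing and Uniform Laws of Large Numbers}
\label{Cors}

The two corollaries below are from \cite{AN12}, and we derive them in the
usual way. For measurable sets $L \subseteq U$ with
$\mu(U \setminus L) \leq \epsilon$, the collection
$[L,U] = \{ C : L \subseteq C \subseteq U \}$ is called an $\epsilon$-bracket.
The family $\C$ is \emph{separable} if it has a countable subfamily $\C_0$ such
that the indicator $I_C$ of each $C \in \C$ is the pointwise limit of a sequence
of indicators of members of $\C_0$.

\begin{cor}
\label{Bracket}
For each $\epsilon > 0$, a separable VC class is covered by finitely many
$\epsilon$-brackets.
\end{cor}

\noindent
{\bf Proof:}
Choose $\pi$ so that all boundaries have measure at most $\epsilon$. Let $Z$ be
the union of the countably many null sets of the form $A \cap C$ or
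$A \setminus C$ with $A \in \pi$ and $C \in \C_0$. For $C \in \C_0$, let $L$ be
the union of the cells $A$ with $\mu(A \setminus C) = 0$. Then
\[
L \setminus Z \ \subseteq \ C \ \subseteq \ L \cup \partial(C:\pi) \cup Z .
\]
Only finitely many $\epsilon$-brackets arise in this way. Their union is closed
under pointwise limits, so it contains $\C$. \qed

\begin{cor}
If $\C$ is a separable VC class and $X_1, X_2, \ldots$ is a stationary ergodic
process with marginal distribution $\mu$, then almost surely
\[
\sup_{C \in \C} \Big| \frac{1}{n} \sum_{i=1}^n I_C(X_i) - \mu(C) \Big| \ \to \ 0 .
\]
\end{cor}

\noindent
{\bf Proof:}
The deviation of a set in an $\epsilon$-bracket $[L,U]$ is at most $\epsilon$
plus the larger of the deviations of $L$ and $U$. Apply the ergodic theorem to
the endpoints of the brackets in Corollary \ref{Bracket}, for
$\epsilon = 1, 1/2, 1/3, \ldots$. \qed

\section{Proof of the Main Theorem}
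\label{Proof}

In this section a \emph{list} is an $n$-tuple $A_1,\ldots,A_n$ of measurable
sets of positive measure, which may overlap or coincide. To \emph{shrink} a
list is to replace each entry by a measurable subset of positive measure,
possibly the entry itself.

\subsection{Proof of Theorem \ref{Main}}

We may assume that $\C$ is non-empty and that $d = \dim(\C)$ is finite. Fix
$\epsilon > 0$ and an integer $n > 2d/\epsilon$. Call a list \emph{sparse} if no
member of $\C$ splits more than $d$ of its $n$ entries.

\medskip

\noindent
{\bf Sparse lists.}
We claim that every list can be shrunk to a sparse one. Say that a list
\emph{realizes} a pair $(P,N)$ of subsets of $\{1,\ldots,n\}$ if some member of
$\C$ contains the entries indexed by $P$ and is disjoint from those indexed by
$N$. A realized pair remains realized after shrinking. As there are finitely many
pairs, we may shrink the given list to a list $A_1,\ldots,A_n$ that realizes as
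many of them as possible.

Let $C \in \C$ and $J = \{ i : C \mbox{ splits } A_i \}$. For any
$P \subseteq J$, shrinking $A_i$ to $A_i \cap C$ for $i \in P$, and to
$A_i \setminus C$ for $i \in J \setminus P$, gives a list that realizes
$(P, J \setminus P)$. By maximality, $A_1,\ldots,A_n$ already realizes this pair.
As this holds for every $P \subseteq J$, any points $x_i \in A_i$, $i \in J$, are
distinct and form a shattered set. Hence $|J| \leq d$, as claimed.

\medskip

\noindent
{\bf Exhaustion.}
A \emph{block} is a function of the form
\begin{equation}
\label{block}
f \ = \ c \sum_{i=1}^n \frac{I_{A_i}}{\mu(A_i)},
\qquad c \geq 0, \quad A_1,\ldots,A_n \mbox{ sparse}.
\end{equation}
Choose blocks $f_1, f_2, \ldots$ in turn, subject to
$f_k \leq 1 - \sum_{j<k} f_j$, with $\int f_k \, d\mu$ at least half the supremum
allowed by this constraint. (The zero block is always allowed.) Then
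$\sum_k \int f_k \, d\mu \leq 1$, and we claim that the remainder
$r = 1 - \sum_k f_k \geq 0$ vanishes almost everywhere.

If not, $A = \{ r > \delta \}$ has positive measure for some $\delta > 0$.
Shrinking the list $A,\ldots,A$ to a sparse one and taking $c > 0$ small gives a
block $f \leq r$ with positive integral. This block was allowed at every step, so
$\int f_k \, d\mu \geq \frac12 \int f \, d\mu$ for all $k$, which is impossible
for a convergent series.

\medskip

\noindent
{\bf Construction of the partition.}
Choose $m$ with $\sum_{k > m} \int f_k \, d\mu \leq \epsilon/2$, and let $\pi$ be
the finite partition generated by the entries of the lists defining
$f_1,\ldots,f_m$. Fix $C \in \C$ and put $B = \partial(C:\pi)$. Each entry is a
union of cells of $\pi$, so an entry that meets $B$ contains a cell split by $C$,
and is itself split by $C$. Thus at most $d$ of the $n$ entries in each list meet
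$B$. The $n$ terms of (\ref{block}) have equal integrals, and therefore
\[
\int_B f_k \, d\mu \ \leq \ \frac{d}{n} \int f_k \, d\mu
\qquad \mbox{for } k \leq m .
\]
Since $\sum_k f_k = 1$ almost everywhere,
\[
\mu(B) \ = \ \sum_{k \geq 1} \int_B f_k \, d\mu
\ \leq \ \frac{d}{n} + \frac{\epsilon}{2} \ \leq \ \epsilon .
\]
The partition does not depend on $C$, so $\C$ is finitely approximable. \qed

\bigskip

\noindent
{\bf Remark 1:}
Running the proof on $(\X,\sigma(\C),\mu)$ shows that the cells of $\pi$ may be
taken in $\sigma(\C)$, as in \cite{AN12}.

\medskip

\noindent
{\bf Remark 2:}
The weights can be dropped if one uses Zorn's lemma and Sierpi\'nski's theorem
that a measurable set containing no atom has measurable subsets of every smaller
measure. Call a set a \emph{tile} if it is an atom, or the union of a sparse list
of disjoint sets of equal measure. Every set of positive measure contains a tile:
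if it contains no atom, cut it into $n$ pieces of positive measure, shrink these to
a sparse list, and shrink again to equalize their measures. A maximal disjoint
family of tiles is therefore countable and covers almost all of $\X$. Keep finitely
many tiles that cover all but measure $\epsilon/2$, and let $\pi$ consist of their
pieces (an atom being a single piece) and the uncovered set. Atoms are never split,
so every boundary has measure at most $d/n + \epsilon/2$.

\medskip

\noindent
{\bf Remark 3:}
The proof gives no bound on the number of cells, and none in terms of $d$ and
$\epsilon$ alone is possible; see \cite{AHW87} and \cite[Proposition 1.7]{vH13}.
Van Handel's compactness argument also applies to families of infinite VC dimension
that contain no infinite Boolean independent sequence. That extension goes beyond
Theorem \ref{Main}, and we do not reprove it here.

\end{document}
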